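\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\YY}{\mathcal Y}

\begin{document}
\title[The price of continuity]{The price of continuous control and the stable manifolds of Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural approximation of the stable manifold of a Hamilton-Jacobi-Bellman equation gives nearly optimal feedback where that manifold is a graph. We determine what continuous controllers can achieve without this assumption. We consider smooth control-affine systems in $\R^n$ with quadratic control cost, coercive state cost, stabilizable linearization and a growth bound. We first prove that, on a compact set of initial states, the infimum of the worst-case excess cost over continuous stabilizing controllers, with memory allowed, is a min-max value. When finite, this value is approached by networks with $n+1$ internal states. It equals the excess action of an orbit of the stable manifold, possibly followed by finitely many homoclinic orbits. We then ask when memory is needed. For fully actuated systems, memoryless networks approach the same value if the initial states lie on a submanifold of dimension at most $(n-3)/2$. For every $n\ge3$ there are initial sets of dimension $\lfloor n/2\rfloor$ on which all memoryless controllers are arbitrarily worse. For the Reaction Wheel Pendulum, the unavoidable excess cost on a segment of states with wheel speed $M$ has exact order $M^{3/2}$ as $M\to\infty$. For the one-dimensional Allen-Cahn equation with distributed control, memoryless networks approach the min-max value on every $H^2$-compact set of initial states.
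\end{abstract}
\maketitle

\section{Introduction}

Optimal stabilization of a nonlinear system is governed by a stationary Hamilton-Jacobi-Bellman (HJB) equation. The optimal trajectories lie on the stable manifold $\Lambda$ of its characteristic Hamiltonian system (cf.\ \cite{vdS,SvdS}). Where $\Lambda$ is the graph of a function $p(x)$, this function gives the optimal feedback. Chen \cite{Chen} proved that an accurate neural network (NN) approximation of $p$ yields an exponentially stable closed loop whose cost is nearly optimal, uniformly on compact sets. The graph property is an assumption in that work, see \cite[Remark 2.1]{Chen}.

Away from the equilibrium, $\Lambda$ can fold. Several of its sheets then lie over the same state, and the value function $V$ can have shocks, that is, states with more than one optimal trajectory. This happens already for pendulums, see e.g.\ \cite{OH,HS,HY}. A network is continuous, so it cannot jump from one sheet to another. How much cost must it then lose, and can the loss be found from $\Lambda$?

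Existing approximation results leave this question open. The suboptimality bound of \cite{JP} needs a small $W^{1,\infty}$ error, which a $C^1$ approximation cannot have across a shock. The Hilbert space theory of \cite{CFHS} assumes a classical solution. Patchy feedbacks are nearly time optimal but discontinuous \cite{AB}. The closest work is that of Kunisch and V\'asquez-Varas \cite{KV}, see also \cite{KV2}. Under a Lyapunov hypothesis they construct smooth feedbacks whose costs, on growing horizons, converge to $V$. The convergence is uniform if $V$ is $C^1$ or semiconvex. If $V$ is only semiconcave, it is in $L^p$ with $p<\infty$, which gives no guarantee for a particular initial state.

Our aim is to find the best worst-case guarantee. Let $\Psi$ be a compact set of initial states, and call the supremum over $\Psi$ of the closed-loop cost minus $V$ the \emph{loss} of a controller. Under conditions $(C_1)$-$(C_2)$ below we obtain the following results.

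Firstly, the infimum of the loss over all continuous stabilizing controllers, with any finite number of internal states, is a min-max value $\Gamma(\Psi)$. If it is finite, it is approached by ReLU networks with $n+1$ internal states, and
$$
\Gamma(\Psi)=S(x,p)-V(x)+\sum_{i=1}^r S(z^i).
$$
Here $(x,p)\in\Lambda$, $x\in\Psi$, $S$ is the action, and $z^1,\dots,z^r$, $r\ge0$, are homoclinic orbits (Theorem \ref{t:main}). So the limit of performance is set by the non-minimizing orbits of the stable manifold. On a bounded sublevel set of $V$, $\Gamma$ is at least the highest mountain pass between two optimal controls with the same initial state. Equality holds under additional hypotheses, which allow at most one non-positive direction of the second variation (Theorem \ref{t:pass}).

Secondly, we find a dimension threshold for dispensing with memory. Suppose that the system is fully actuated and that $\Psi$ lies on a submanifold of dimension $d\le(n-3)/2$. Then static networks of the form used in \cite{Chen} approach $\Gamma(\Psi)$ (Theorem \ref{t:static}). For $d=\lfloor n/2\rfloor$ this can fail by an arbitrarily large amount, even for time-varying feedback (Theorem \ref{t:chain}). The threshold is therefore sharp for odd $n\ge3$. In particular, among continuous controllers, memory can help although the system is deterministic and fully observed.

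Several of our ideas have precedents. The min-max is taken over continuous families of open-loop controls, as in topological motion planning \cite{Farber,RM}. There one counts the discontinuities that are needed, whereas we measure the cost of having none. The variational tools are the mountain pass method \cite{AR} and the splitting of Palais-Smale sequences into homoclinic orbits \cite{CES}. Coron \cite{Coron} used general position to turn open-loop controls into time-varying feedback. That extra states remove topological obstructions to flows is familiar from neural ODEs \cite{DDT}. To our knowledge, neither the value of the optimal loss nor the threshold has been identified before.

We apply the results to the two examples of \cite{Chen}. For the Reaction Wheel Pendulum, the graph assumption fails at large wheel speed, and the loss of continuous controllers grows without bound (Theorem \ref{t:rwp}). For the Allen-Cahn equation, static networks approach $\Gamma(\Psi)$ on every $H^2$-compact $\Psi$, with no restriction on its dimension (Theorem \ref{t:ac}).

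Section \ref{s:stable} describes the stable manifold variationally. Section \ref{s:loss} determines the optimal loss, and Section \ref{s:static} treats memoryless feedback. Sections \ref{s:rwp} and \ref{s:ac} contain the applications. The longer variational proofs are in Appendices \ref{a:lemmas} and \ref{a:pass}.

\section{The stable manifold and the cost functional}\label{s:stable}

We consider
\begin{equation}\label{e:system}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with cost $\int_0^\infty\ell(x,u)\,dt$, where $\ell=q(x)+\frac12|u|^2$. A positive definite control weight can be absorbed into $g$. Let $V(x_0)\in[0,\infty]$ be the infimum of the cost from $x_0$. We assume:
\begin{enumerate}
\item[$(C_1)$] $f,g,q$ are $C^\infty$ on $\R^n$, $f(0)=0$, $q(0)=0$, and for some $L>0$,
$$\langle f(x),x\rangle\le L|x|^2,\qquad |g(x)|\le L,\qquad q(x)\ge|x|^2/L.$$
\item[$(C_2)$] The pair $(A,B)=(Df(0),g(0))$ is stabilizable.
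\end{enumerate}
No regularity of $V$ is assumed. With $R=gg^T$, the HJB equation is $H(x,\nabla V)=0$, where $H(x,p)=p^Tf(x)-\frac12p^TR(x)p+q(x)$. Its characteristic system is
\begin{equation}\label{e:ham}
\dot x=\partial_pH,\qquad\dot p=-\partial_xH.
\end{equation}
By linear-quadratic theory, the origin is a hyperbolic equilibrium of \eqref{e:ham}, and the Riccati equation $PA+A^TP-PBB^TP+D^2q(0)=0$ has a stabilizing solution $P>0$.

Let $\Lambda$ be the global stable manifold of the origin. The \emph{action} of $(x_0,p_0)\in\Lambda$ is the cost of its forward orbit,
$$
S(x_0,p_0)=\int_0^\infty\Big(q(x)+\frac12p^TR(x)p\Big)dt.
$$
A \emph{homoclinic orbit} is a nonzero solution $z$ of \eqref{e:ham} that tends to $0$ as $t\to\pm\infty$. Its action $S(z)$ is the same integral over $\R$. It is positive: otherwise $x\equiv0$, $B^Tp\equiv0$ and $\dot p=-A^Tp$, which forces $p\equiv0$.

We write every control as
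\begin{equation}\label{e:v}
u=\kappa_0(x)+v,\qquad\kappa_0(x)=-g(x)^TPx,\qquad v\in\HH:=L^2(0,\infty;\R^m).
\end{equation}
The origin is locally exponentially stable for $f_0:=f+g\kappa_0$. Let $J(x_0,v)$ be the cost of \eqref{e:v}, with $J=\infty$ in case of blow-up, and let $\OO=\{J<\infty\}$. Then $V(x_0)=\inf_vJ(x_0,v)$. The next two lemmas are proved in Appendix \ref{a:lemmas}.

\begin{lemma}\label{l:smooth}
The set $\OO$ is open in $\R^n\times\HH$, and the sets $\{J\le c\}$ are closed. The cost $J$ and the trajectory $x(\cdot)\in H^1(0,\infty)$ are smooth functions on $\OO$. The critical points of $J(x_0,\cdot)$ correspond bijectively to the points $(x_0,p_0)\in\Lambda$, and the critical values are $S(x_0,p_0)$. At a critical point, $D_v^2J$ is the identity plus a compact operator.
\end{lemma}

\begin{lemma}\label{l:PS}
Suppose that $\xi_j\to\xi$, that $J(\xi_j,v_j)$ is bounded, and that $\nabla_vJ(\xi_j,v_j)\to0$. Then there are $(\xi,p)\in\Lambda$ and homoclinic orbits $z^1,\dots,z^r$, $r\ge0$, such that along a subsequence
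$$
J(\xi_j,v_j)\to S(\xi,p)+\sum_{i=1}^rS(z^i).
$$
If $r=0$, this subsequence of $v_j$ converges in $\HH$.
\end{lemma}

We shall use the gradient flow
\begin{equation}\label{e:flow}
dv/ds=-\nabla_vJ(x,v).
\end{equation}
It is smooth in $(x,v)\in\OO$. It exists for all $s\ge0$, because $\int\|dv/ds\|^2ds$ is bounded by the initial cost and the sublevel sets of $J$ are closed.

\begin{cor}\label{c:min}
Suppose that $\xi_j\to\xi$, that $V(\xi_j)$ is bounded, and that $J(\xi_j,v_j)-V(\xi_j)\to0$. Then $V(\xi_j)\to V(\xi)$, and a subsequence of $v_j$ converges to a minimizer of $J(\xi,\cdot)$. Consequently, on the open set $\{V<\infty\}$, $V$ is continuous, and the set $\MM(x)$ of minimizers is nonempty, compact and upper semicontinuous in $x$.
\end{cor}

\begin{proof}
By Lemma \ref{l:smooth}, $V$ is upper semicontinuous. Following \eqref{e:flow} for a suitable time $s_j\le1$, we find $v_j'$ of no larger cost with $\|v_j'-v_j\|\to0$ and $\nabla_vJ(\xi_j,v'_j)\to0$. Along a subsequence of any given subsequence, Lemma \ref{l:PS} gives
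$$V(\xi)\ge\lim V(\xi_j)=S(\xi,p)+\sum_i S(z^i).$$
Since $S(\xi,p)\ge V(\xi)$, we get $r=0$ and $S(\xi,p)=V(\xi)$.
\end{proof}

We also record a form of universal approximation. If $F$ is a continuous vector function on a compact subset of a Euclidean space and $\eta>0$, there is a ReLU network $\NN$ whose components satisfy
\begin{equation}\label{e:net}
|\NN_i-F_i|\le\min\{\eta,|F_i|\}
\end{equation}
on that set. Indeed, approximate $F_i$ within $\eta/2$ (see \cite{LLPS}) and compose with $y\mapsto(y-\eta/2)_+-(-y-\eta/2)_+$. In particular $\NN$ vanishes where $F$ does.

\section{The optimal loss of continuous controllers}\label{s:loss}

Hereafter $\Psi\subset\{V<\infty\}$ is compact and contains $0$. A \emph{continuous controller} is a system
\begin{equation}\label{e:controller}
u=\kappa(t,x,z),\qquad\dot z=\varphi(t,x,z),\qquad z(0)=\zeta(x_0),
\end{equation}
where $z$ has any finite dimension, $\kappa,\varphi,\zeta$ are continuous, and $\kappa,\varphi$ are locally Lipschitz in $(x,z)$. It is \emph{memoryless} if there is no $z$. It \emph{stabilizes $\Psi$} if the closed-loop solutions with $x_0\in\Psi$ exist for all $t\ge0$, $x(t)\to0$ uniformly in $x_0\in\Psi$, and $u\equiv0$ when $x_0=0$. It does so \emph{exponentially} if moreover $|x(t)|+|z(t)|\le Ce^{-\beta t}|x_0|$ for some $C,\beta>0$. Its \emph{loss} is
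$$
\sup_{x_0\in\Psi}\Big(\int_0^\infty\ell(x,u)\,dt-V(x_0)\Big).
$$

A \emph{plan} on $\Psi$ is a continuous map $w:\Psi\to\HH$ with $w(0)=0$ and graph in $\OO$. We define
\begin{equation}\label{e:Gamma}
\Gamma(\Psi)=\inf_{\text{plans }w}\ \max_{x\in\Psi}\ \big[J(x,w(x))-V(x)\big],
\end{equation}
with $\Gamma(\Psi)=\infty$ if there is no plan. We call the maximum in \eqref{e:Gamma} the loss of $w$.

The graph of a plan is compact, so Lemma \ref{l:smooth} has two consequences. The trajectories of a plan form a compact subset of $H^1$ and hence tend to $0$ uniformly. Also, any continuous map that vanishes at $0$ and is uniformly close to a plan is a plan with nearly the same loss.

Call a plan \emph{simple} if $w(x)(t)=w(t,x)$ is smooth on $[0,\infty)$ times a neighborhood of $\Psi$, and vanishes for $t\ge T$ and for $|x|\le\delta$, for some $T,\delta>0$. Every plan is a uniform limit of simple ones. To see this, take $\sum_i\chi_i(x)w_i(t)$, where $(\chi_i)$ is a fine partition of unity and $w_i\in C_c^\infty$ is close to the plan on the support of $\chi_i$. Choose $w_i=0$ when that support contains $0$.

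\begin{theorem}\label{t:main}
Assume $(C_1)$-$(C_2)$.
\begin{enumerate}
\item[(a)] Every continuous controller that stabilizes $\Psi$ has loss at least $\Gamma(\Psi)$.
\item[(b)] If $\Gamma(\Psi)<\infty$ and $\varepsilon>0$, there is a ReLU network $\NN$ such that the controller
\begin{equation}\label{e:memory}
u=\kappa_0(x)+\NN(\xi,\theta),\quad\dot\xi=-\xi,\quad\dot\theta=-2\theta,\quad(\xi,\theta)(0)=(x_0,|x_0|_1),
\end{equation}
stabilizes $\Psi$ exponentially with loss at most $\Gamma(\Psi)+\varepsilon$. Here $|\cdot|_1$ is the $\ell^1$ norm.
\item[(c)] If $\Gamma(\Psi)<\infty$, there are $(x,p)\in\Lambda$ with $x\in\Psi$ and homoclinic orbits $z^1,\dots,z^r$, $r\ge0$, such that
$$\Gamma(\Psi)=S(x,p)-V(x)+\sum_{i=1}^rS(z^i).$$
In particular, $r=0$ if no homoclinic orbit has action at most $\Gamma(\Psi)$.
\item[(d)] If every $x\in\Psi$ has only one optimal control, then $\Gamma(\Psi)=0$. This is the case if $\Lambda$ is a graph over $\Psi$.
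\end{enumerate}
\end{theorem}

\begin{proof}
1. Given a stabilizing controller, put $w_T(x_0)=(u-\kappa_0(x))\mathbf 1_{[0,T]}$, evaluated along the closed-loop solution from $x_0$. This map is continuous and vanishes at $0$. For large $T$, all the states $x(T)$ are small, and the feedback $\kappa_0$ brings them to $0$ at cost at most $C|x(T)|^2$. Thus $w_T$ is a plan whose loss exceeds that of the controller by at most $C\sup_\Psi|x(T)|^2$. Letting $T\to\infty$ proves (a).

2. Take a simple plan $w$ with loss less than $\Gamma(\Psi)+\varepsilon$. The internal states of \eqref{e:memory} fill the compact set
$$Z=\{(e^{-t}x,\,e^{-2t}|x|_1):t\ge0,\ x\in\Psi\}.$$
On $Z\setminus\{0\}$ we recover $t=\log(|\xi|_1/\theta)$ and $x=e^t\xi$ continuously. So $F(\xi,\theta)=w(t,x)$ is a continuous function on $Z$, which vanishes for $|\xi|\le\delta e^{-T}$. Choose $\NN$ by \eqref{e:net}. The resulting input $v=\NN(\xi,\theta)$ is within $\eta\sqrt{mT}$ of $w(x_0)$ in $\HH$. For small $\eta$ it is therefore a plan with loss less than $\Gamma(\Psi)+\varepsilon$. It vanishes for $t\ge T$ and for $|x_0|\le\delta$, and its trajectories tend to $0$ uniformly. The local exponential stability of $f_0$ now gives (b).

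3. Write $\Gamma=\Gamma(\Psi)$. Suppose that for some $c>0$ we had $\|\nabla_vJ(x,v)\|\ge c$ whenever $x\in\Psi$ and $|J(x,v)-V(x)-\Gamma|\le c$. Apply the flow \eqref{e:flow} for time $3/c$ to a plan with loss at most $\Gamma+c$. Since $(0,0)$ is a rest point of the flow, the result is a plan. Its loss is at most $\Gamma-c$, which is impossible. Hence there are $\xi_j\in\Psi$ and $v_j$ with $J(\xi_j,v_j)-V(\xi_j)\to\Gamma$ and $\nabla_vJ(\xi_j,v_j)\to0$. Lemma \ref{l:PS} and the continuity of $V$ give (c).

4. If each $\MM(x)$ is a single point, then $x\mapsto\MM(x)$ is continuous by Corollary \ref{c:min}. It is a plan with loss $0$, which proves (d).
\end{proof}

The min-max \eqref{e:Gamma} involves all initial states at once. We now compare it with a quantity that involves one state at a time. The \emph{mountain pass height} at $x$ is
$$
b(x)=\inf\big\{c>0:\ \MM(x)\text{ lies in one path component of }\{J(x,\cdot)<V(x)+c\}\big\}.
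$$
By Corollary \ref{c:min}, these sublevel sets shrink to $\MM(x)$ as $c\to0$. So $b(x)>0$ whenever $\MM(x)$ is disconnected, for example when $x$ has exactly two optimal controls. Call $\Psi$ \emph{invariant} if it contains all optimal trajectories that start in it. Bounded sublevel sets of $V$ are compact and invariant.

\begin{theorem}\label{t:pass}
Assume $(C_1)$-$(C_2)$ and let $\Psi$ be invariant. Then
\begin{equation}\label{e:pass}
\Gamma(\Psi)\ge\sup_{x\in\Psi}b(x).
\end{equation}
Equality holds under the following three conditions:
\begin{enumerate}
\item[(i)] $V$ and $\Gamma$ are finite on every closed ball centered at $0$;
\item[(ii)] the system \eqref{e:ham} has no homoclinic orbit;
\item[(iii)] at every point of $\Lambda$ over $\Psi$, the operator $D_v^2J$ has at most one non-positive eigenvalue, counted with multiplicity.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w$ be a plan. Let $v$ be an input of finite cost from $x$ whose trajectory $x(\cdot)$ stays in the domain of $w$. For $s\ge0$ define
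\begin{equation}\label{e:switch}
v_s(t)=v(t)\quad(t<s),\qquad v_s(t)=w(x(s))(t-s)\quad(t\ge s).
\end{equation}
This is a continuous path in $\HH$ with $v_0=w(x)$. It tends to $v$ as $s\to\infty$, because $w(x(s))\to w(0)=0$. If $v\in\MM(x)$, dynamic programming gives
$$J(x,v_s)-V(x)=J\big(x(s),w(x(s))\big)-V(x(s)),$$
which is at most the loss of $w$. So every minimizer is joined to $w(x)$ without exceeding that level, and \eqref{e:pass} follows. The case of equality is proved in Appendix \ref{a:pass}.
\end{proof}

\begin{remark}
Condition (i) holds if $g$ is invertible, since $x(t)=e^{-t}x_0$ then defines a plan. Under (ii), if $0<b(x)<\infty$, the argument of Step 3 above, applied to paths between minimizers, shows that $b(x)=S(x,p)-V(x)$ for some $(x,p)\in\Lambda$. Thus, at such a shock, the gap between $V(x)$ and the higher values of the action over $x$ is a lower bound for the loss of every continuous controller on every invariant set containing $x$.
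\end{remark}

\section{Feedback without memory}\label{s:static}

The controllers of \cite{Chen} are static feedbacks
\begin{equation}\label{e:uNN}
u^{NN}(x)=-g(x)^Tp^{NN}(x).
\end{equation}
Theorem \ref{t:main}(a) applies to them. They face a further constraint: two trajectories of a plan may cross, but two trajectories of a vector field may not. In this section we show that the effect of this constraint depends on the dimension of $\Psi$.

\subsection{Initial sets of small dimension}

\begin{theorem}\label{t:static}
Assume $(C_1)$, $m=n$, and that $g(x)$ is invertible for all $x$. Suppose that $\Psi\setminus\{0\}$ lies on a smooth submanifold $N\subset\R^n$ of dimension $d$, where $2d+3\le n$. Then for every $\varepsilon>0$ there is a ReLU network $p^{NN}$, equal to $Px$ near $0$, such that \eqref{e:uNN} stabilizes $\Psi$ exponentially with loss at most $\Gamma(\Psi)+\varepsilon$.
\end{theorem}

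We deduce this from the fact that static feedback can imitate every plan.

\begin{prop}\label{p:dense}
Under the hypotheses of Theorem \ref{t:static}, let $w$ be a plan and $\varepsilon>0$. There is a smooth $\kappa_1:\R^n\to\R^n$, vanishing near $0$, such that $\kappa_0+\kappa_1$ stabilizes $\Psi$ and the closed-loop trajectories satisfy $\|\kappa_1(x(\cdot))-w(x_0)\|_\HH<\varepsilon$ for all $x_0\in\Psi$.
\end{prop}

\begin{proof}
We may assume that $w$ is simple. Let $X(t,x)$ be its trajectories, defined for $x$ near $\Psi$.

1. We first make the trajectories avoid the origin. Let $\chi\ge0$ be smooth, zero near $0$, and equal to $1$ for $|x|\ge\delta$. The values of $-X(t,x)/(t\chi(x))$, for $0<t\le T$ and $x\in N$ near $\Psi$ with $\chi(x)>0$, form a null set because $d+1<n$. Pick a small vector $e$ outside this set and replace $X$ on $[0,T]$ by $X+t\chi(x)e$.

The new curves avoid $0$ for all $x\in\Psi\setminus\{0\}$. Where $\chi(x)>0$ this follows from the choice of $e$, and where $\chi(x)=0$ they are nonzero orbits of $f_0$. Since $g$ is invertible, they are produced by a smooth input close to $w$. Cut this input off smoothly in a very short interval before $T$. After renaming $w$, $X$ and $\delta$, we have a simple plan and a number $\rho\in(0,\delta)$ such that, for $x$ near $\Psi$,
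\begin{equation}\label{e:avoid}
w(t,x)=0\quad\text{whenever }|X(t,x)|<\rho.
\end{equation}

2. Let $U(x)=x^TPx$ and $E_a=\{U\le a\}$. There is $c\in(0,1)$ such that, near $0$, every input with $|v|\le c|x|$ gives $\dot U\le-c|x|^2$. Fix $a$ so small that this holds on $E_{3a}$ and that $E_{3a}\subset\{|x|<\rho\}$. Choose $\eta>0$ such that $\eta\le c|x|$ outside $E_{a/2}$.

Take $T'$ such that $X(T',\Psi)\subset\operatorname{int}E_a$. Take a compact $d$-dimensional submanifold with boundary $N_0\subset N$ that contains $\Psi\setminus\operatorname{int}E_a$. We choose it so close to $\Psi$ that \eqref{e:avoid} holds on $N_0$ and $X(T',N_0)\subset\operatorname{int}E_a$.

3. Whitney's theorem states that a smooth map from a $k$-manifold to $\R^n$, $n\ge2k+1$, can be approximated in $C^1$ on compact sets by injective immersions (see \cite[Chapter 2]{Hirsch}). With $k=d+1$ we obtain an embedding $Y$ of $[0,T']\times N_0$ that is arbitrarily $C^1$-close to $X$. The map $Y(0,\cdot)$ is $C^1$-close to the inclusion of $N_0$, so it extends to a diffeomorphism of $\R^n$ that is $C^1$-close to the identity. Composing $Y$ with the inverse of this diffeomorphism, we may assume that $Y(0,x)=x$.

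Define $\kappa_1$ on the image of $Y$ by
$$\partial_tY=f_0(Y)+g(Y)\kappa_1(Y).$$
It is smooth, and $\kappa_1(Y(t,x))$ is uniformly as close to $w(t,x)$ as we wish. By \eqref{e:avoid} we may assume that $|\kappa_1|<\eta$ on the part of the image inside $E_{2a}$. Extend $\kappa_1$ smoothly to $\R^n$, with support so close to the image that $|\kappa_1|<\eta$ on all of $E_{2a}$. Finally, multiply it by a cutoff that equals $0$ on $E_{a/2}$ and $1$ outside $E_a$. Then $|\kappa_1(x)|\le c|x|$ on $E_{2a}$.

4. The closed-loop trajectory from $x_0\in\Psi\setminus E_a$ equals $Y(\cdot,x_0)$ until it first reaches $E_a$, at a time $t_0\le T'$. Up to that time its input is uniformly close to $w(\cdot,x_0)$. Afterwards it stays in $E_a$ and decays exponentially, and $\int_{t_0}^\infty|\kappa_1(x)|^2dt\le a$.

We also have $X(t_0,x_0)\in E_{2a}$. By \eqref{e:avoid}, $X$ then remains in $E_{2a}$ and $w(t,x_0)=0$ for $t\ge t_0$. For $x_0\in\Psi\cap E_a$ the same statements hold with $t_0=0$. It suffices to take $a<\varepsilon^2/4$ and then $Y$ close enough to $X$.
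\end{proof}

\begin{proof}[Proof of Theorem \ref{t:static}]
By Proposition \ref{p:dense}, some smooth feedback $\kappa_0+\kappa_1$ stabilizes $\Psi$ with loss less than $\Gamma(\Psi)+\varepsilon$. Apply \eqref{e:net} to $F=-(g^T)^{-1}\kappa_1$ on a ball that contains a neighborhood of all its trajectories from $\Psi$, and put $p^{NN}(x)=Px+\NN(x)$.

Both $\kappa_1$ and $\NN$ vanish on a small ellipsoid $E_a$, which is invariant and exponentially attracted to $0$ under $f_0$. At some common time, all trajectories of the smooth feedback lie in its interior. By Gronwall's inequality, the trajectories and inputs of \eqref{e:uNN} converge to those of the smooth feedback up to that time as $\eta\to0$, uniformly on $\Psi$. The claim follows for small $\eta$.
\end{proof}

\subsection{Memory can be necessary}

The example below is a closed chain around a pole. Each link can be removed without touching the pole if it may pass through the other links. A flow cannot do this.

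\begin{theorem}\label{t:chain}
Let $n\ge3$ and consider $\dot x=u$ in $\R^n$. There are a constant $C$ and a set $\Psi$, consisting of the origin and two embedded spheres of dimension at most $\lfloor n/2\rfloor$, with the following property. For every $M>0$ there is a state cost $q$ satisfying $(C_1)$ for which $\Gamma(\Psi)\le C$, while every memoryless continuous controller that stabilizes $\Psi$ has loss at least $M/4-C$.
\end{theorem}

\begin{proof}
1. Let $\Pi=\{x_1=1,\ x_2=0\}$. The map
$$
\varpi(\theta,s,y)=(1+e^s\cos\pi\theta,\ e^s\sin\pi\theta,\ y),\qquad(\theta,s,y)\in\R\times\R\times\R^{n-2},
$$
is a covering of $\R^n\setminus\Pi$. Its deck transformations are generated by $\theta\mapsto\theta+2$, and $\varpi(o)=0$ for $o=(1,0,0)$.

Split the coordinates $(s,y)$ as $\R^d\times\R^{d'}$, where $d=\lfloor n/2\rfloor$ and $d'=n-1-d\in[1,d]$. For $j\in\mathbb Z$ let $\Sigma_j$ be the sphere of radius $2/3$ centered at the point $\theta=j$ of the $\theta$-axis. We take it in $\R\times\R^d\times\{0\}$ for even $j$, and in $\R\times\{0\}\times\R^{d'}$ for odd $j$. These spheres are disjoint. The sphere $\Sigma_{j+1}$ crosses the flat disc bounded by $\Sigma_j$ exactly once, transversally, so the two have linking number $\pm1$.

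Put $\Psi=\{0\}\cup\varpi(\Sigma_0)\cup\varpi(\Sigma_1)$ and $q=\frac12|x|^2+M^2\chi$. Here $\chi\ge0$ is smooth, equals $1$ within distance $1/4$ of $\Pi$, and vanishes beyond distance $1/2$.

2. For $\tilde x\in\Sigma_0\cup\Sigma_1$, follow $\varpi((1-t)\tilde x+to)$ for $0\le t\le1$ and then rest at $0$. These curves define a plan. They stay at distance at least $e^{-2/3}>1/2$ from $\Pi$, so their cost is bounded by a constant $C$ independent of $M$. Hence $V\le C$ on $\Psi$ and $\Gamma(\Psi)\le C$.

3. Suppose that a memoryless controller stabilizes $\Psi$ and that no trajectory from $\Psi$ meets $\Pi$. Lifting the trajectories gives homotopies $\Sigma_j(t)$ of the spheres, and $\Sigma_2(t)$ is the translate of $\Sigma_0(t)$ by $2$. By uniqueness for the closed-loop equation, consecutive spheres remain disjoint. So they keep linking number $\pm1$.

For large $t$ all trajectories satisfy $|x|<1$. Each $\Sigma_j(t)$ then lies in one of the slabs $|\theta-(2i+1)|<1/2$, $i\in\mathbb Z$. Spheres separated by a hyperplane have linking number $0$, so $\Sigma_0(t)$, $\Sigma_1(t)$ and $\Sigma_2(t)$ lie in the same slab. This is impossible for $\Sigma_0(t)$ and its translate.

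Hence some trajectory meets $\Pi$. It travels a distance at least $1/4$ in the region $\chi=1$, where $\ell\ge M^2+\frac12|\dot x|^2\ge M|\dot x|$. Its cost is at least $M/4$.
\end{proof}

\section{Application to the Reaction Wheel Pendulum}\label{s:rwp}

In the rescaled variables of \cite[Section 5]{Chen}, the system on $\R^3$ and its cost are
$$
\dot x_1=kx_2,\quad\dot x_2=k\sin x_1-\sigma u,\quad\dot x_3=\sigma u,\qquad\ell=\tfrac12(|x|^2+Wu^2).
$$
We allow any $k,\sigma,W>0$. Conditions $(C_1)$-$(C_2)$ hold after rescaling $u$. Consider a pendulum at rest with wheel speed $M$, and let
$$\Psi_M=\{0\}\cup\{(\theta,0,M):-\pi/2\le\theta\le3\pi/2\}.$$

\begin{theorem}\label{t:rwp}
There are $c,C>0$ such that $cM^{3/2}\le\Gamma(\Psi_M)\le CM^{3/2}$ for all large $M$. In particular, for such $M$ the set $\Psi_M$ contains a shock, $\Lambda$ is not a graph over it, and every continuous controller that stabilizes it has loss at least $cM^{3/2}$.
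\end{theorem}

\begin{proof}
1. Write $\theta=x_1$ and $\mu=x_2+x_3$. Then $\dot\mu=k\sin\theta$ and $\ddot\theta=k^2\sin\theta-k\sigma u$, so $\theta(\cdot)$ can be prescribed freely. For $G=\mu^3/(6k)+\mu\theta/k$ we compute
$$
\hat\ell:=\ell+\dot G=\frac{\mu^2}2(1+\sin\theta)+\Big(\frac{\theta^2}2+\theta\sin\theta\Big)+x_2^2+\frac W2u^2.
$$
All four terms are nonnegative. Replacing $\ell$ by $\hat\ell$ and $V$ by $\hat V=V-G\ge0$ does not change losses. Call the points of $-\pi/2+2\pi\mathbb Z$ \emph{wells} and those of $\pi/2+2\pi\mathbb Z$ \emph{ridges}. Put $\tau=M^{-1/2}$ and $T=M/(2k)$. Along any trajectory from the segment, $M/2\le\mu\le3M/2$ on $[0,T]$.

2. Consider a state with $M/2\le\mu\le3M/2$ and $|\theta-\theta_*|+\tau|\dot\theta|\le\delta\le2\pi$, where $\theta_*$ is a well in a fixed bounded set. Bring $\theta$ to rest at $\theta_*$ in time $\tau$ along a cubic polynomial. This costs at most $C\delta^2M^{3/2}+C$. Then wait at $\theta_*$ until $\mu=0$, at cost at most $CM$. Finally steer $(\theta_*,0,0)$ to the origin by a fixed maneuver. Such a maneuver exists: move $\theta$ to rest at $0$, pausing at $\pm\pi/2$ so that $\int\sin\theta\,dt=0$. Therefore, at such a state,
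\begin{equation}\label{e:upper}
\hat V\le C(\delta^2M^{3/2}+M).
\end{equation}
With $\theta_*=-\pi/2$, this construction is continuous on the segment and gives a plan on $\Psi_M$. Hence $\Gamma(\Psi_M)\le CM^{3/2}$, and $\hat V\le CM^{3/2}$ on $\Psi_M$.

3. For $[t,t+\tau]\subset[0,T]$, set $\phi(s)=\theta(t+\tau s)$ and $I(t)=\int_0^1(1+\sin\phi+\phi''^2)\,ds$. Since $u^2\ge c\ddot\theta^2-C$,
\begin{equation}\label{e:lower}
\int_t^{t+\tau}\hat\ell\ge cM^{3/2}I(t)-C\tau.
\end{equation}
For each $\delta\in(0,1]$ there is $\epsilon(\delta)>0$ such that
\begin{equation}\label{e:quiet}
I(t)<\epsilon(\delta)\ \Longrightarrow\ |\phi-\theta_*|+|\phi'|\le\delta\text{ on }[0,1]\text{ for some well }\theta_*.
\end{equation}
Indeed, $\phi$ and $\phi'$ are within $\sqrt{I(t)}$ of an affine function $a+bs$ and its slope, and
$$\int_0^1(1+\sin(a+bs))\,ds=1+\sin\Big(a+\frac b2\Big)\frac{\sin(b/2)}{b/2}.$$
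This is small only if $b$ is small and $a$ is near a well. In particular, a trajectory that is on a ridge at a time $t\le T/2$ has $I(t)\ge\epsilon(1)$. For large $M$ it therefore satisfies
\begin{equation}\label{e:ridge}
\int_t^\infty\hat\ell\ge2c_0M^{3/2}
\end{equation}
with a constant $c_0>0$.

4. Suppose that some plan has loss at most $c_0M^{3/2}$, and consider one of its trajectories from the segment. By dynamic programming,
\begin{equation}\label{e:tail}
\int_s^\infty\hat\ell\le\hat V(x(s))+c_0M^{3/2}\qquad\text{for all }s\ge0.
\end{equation}
Take the $\lfloor T/(2\tau)\rfloor$ consecutive intervals of length $\tau$ that start at time $0$. By \eqref{e:tail} with $s=0$, Step 2 and \eqref{e:lower}, the sum of their values $I$ is bounded independently of $M$.

So only boundedly many of these intervals have $I\ge\epsilon(1)$, and on each of them $\phi'$ changes by a bounded amount. On every run of the other intervals, $|\phi'|\le1$ and $\theta$ stays within $1$ of a single well. Since $\dot\theta(0)=0$, it follows that $\tau|\dot\theta|$, and then $|\theta|$, are bounded on all the intervals, independently of $M$.

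One of the intervals has $I\le CM^{-3/2}$. At its initial time $s<T/2$, \eqref{e:quiet} and \eqref{e:upper} give $\hat V(x(s))=o(M^{3/2})$, uniformly over the trajectories. Comparing \eqref{e:tail} with \eqref{e:ridge}, we see that for large $M$ no trajectory is on a ridge at time $T/2$.

5. At the two ends of the segment, $\hat V\le CM$ by \eqref{e:upper}. By \eqref{e:tail} with $s=0$ and \eqref{e:ridge}, these two trajectories meet no ridge during $[0,T/2]$. So $\theta(T/2)<\pi/2$ for one of them and $\theta(T/2)>\pi/2$ for the other. By continuity, some trajectory has $\theta(T/2)=\pi/2$, contrary to Step 4. This proves the lower bound. The remaining assertions follow from Theorem \ref{t:main}(a),(d).
\end{proof}

\section{Application to the parabolic Allen-Cahn equation}\label{s:ac}

Let $\sigma,\alpha>0$ and consider
\begin{equation}\label{e:ac}
y_t=\sigma y_{\gamma\gamma}+y-y^3+u,\qquad\gamma\in(-1,1),\qquad y(\pm1,t)=0,
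\end{equation}
with cost $\frac12\int_0^\infty(\alpha\|y\|_{L^2}^2+\|u\|_{L^2}^2)\,dt$. The case $\alpha=1$ is studied in \cite[Section 6]{Chen} through a finite difference system with $n=30$. That system satisfies $(C_1)$ and is fully actuated, so Theorem \ref{t:static} applies to initial profiles on any submanifold of dimension at most $13$. For the equation itself no bound on the dimension is needed, because high Fourier modes can serve as memory at negligible cost.

Let $D=H^2\cap H_0^1$. Let $e_j$ be the orthonormal Dirichlet eigenfunctions of $-\partial_{\gamma\gamma}$, with eigenvalues $\lambda_j$. Write $y_j=\langle y,e_j\rangle$, and let $\Pi_d$ be the projection onto the first $d$ modes. We set $u=-2y+v$ with $v\in L^2(0,\infty;L^2)$, and define plans and $\Gamma(\Psi)$ as in \eqref{e:Gamma}. The equation becomes $y_t=\sigma y_{\gamma\gamma}-y-y^3+v$. By the standard energy estimates, its solution depends continuously on $(y(0),v)\in H_0^1\times L^2(0,\infty;L^2)$ in the space
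$$\YY=H^1(0,\infty;L^2)\cap L^2(0,\infty;D)\subset C_b([0,\infty);H^1_0).$$
Conversely, \eqref{e:ac} determines $u$ from $y$, and the cost is a continuous function of $y\in\YY$.

\begin{theorem}\label{t:ac}
Let $\Psi\ni0$ be compact in $D$. Every locally Lipschitz feedback $H_0^1\to L^2$ that vanishes at $0$ and drives $\Psi$ uniformly to $0$ in $H_0^1$ has loss at least $\Gamma(\Psi)$. For every $\varepsilon>0$ there are $n$ and a ReLU network $\NN:\R^n\to\R^n$ such that the static feedback
$$u=\sum_{j=1}^n\NN_j(y_1,\dots,y_n)\,e_j$$
stabilizes $\Psi$ exponentially in $H_0^1$ with loss at most $\Gamma(\Psi)+\varepsilon$.
\end{theorem}

\begin{proof}
The lower bound follows from the truncation in Step 1 of the proof of Theorem \ref{t:main}. For the upper bound, take a plan with loss less than $\Gamma(\Psi)+\varepsilon$, and let $Y:\Psi\to\YY$ be its trajectory map. Below, ``close'' means arbitrarily close, uniformly in the initial state $y^0\in\Psi$.

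1. Since $Y(\Psi)$ and $\Psi$ are compact, for large $d_0$ the curve $\Pi_{d_0}Y(y^0)$ is close to $Y(y^0)$ in $\YY$, and $\Pi_{d_0}y^0$ is close to $y^0$ in $D$. The map $w=(\partial_t+1)\Pi_{d_0}Y$ is continuous from $\Psi$ to $L^2(0,\infty;\R^{d_0})$ and vanishes at $0$. Extend it continuously to $D$ by Dugundji's theorem.

For $d\ge d_0$ and $\xi\in\Pi_d\Psi\subset\R^d$, let $X(\xi)$ solve $\dot X=-X+w(\xi)$ with initial value $\xi$. Then $X(\Pi_dy^0)-\Pi_{d_0}Y(y^0)$ equals $e^{-t}(\Pi_d-\Pi_{d_0})y^0$, up to a term that tends to $0$ in $\YY$ as $d\to\infty$. So we can fix $d$ such that $X(\Pi_dy^0)$ is close to $Y(y^0)$ in $\YY$.

2. Apply Proposition \ref{p:dense} to the system $\dot\zeta=u$ in $\R^{2d+3}$ with $q=\frac12|\zeta|^2$, for which $\kappa_0(\zeta)=-\zeta$. Use the initial set $\Pi_d\Psi\times\{0\}$ and the plan $(w(\xi),0)$. We obtain a smooth vector field $\Phi$, equal to $-\zeta$ near $0$, whose trajectory from $(\xi,0)$ is close to $(X(\xi),0)$ in $H^1(0,\infty)$. By continuous dependence and exponential stability, the same holds for the trajectory from $(\xi,z)$ when $|z|$ is small enough.

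3. For $j\ge d$ define
$$\zeta(y)=(y_1,\dots,y_d,\ \lambda_{j+1}y_{j+1},\dots,\lambda_{j+d+3}y_{j+d+3}).$$
Because $\Psi$ is compact in $D$, the last $d+3$ entries tend to $0$ uniformly on $\Psi$ as $j\to\infty$. Fix $j$ so large that Step 2 applies.

Choose the feedback $K(y)=y^3-y+\Theta(y)$, where $\Theta$ reads and acts on these $2d+3$ modes only, in such a way that $\dot\zeta=\Phi(\zeta)$. The map $\Theta$ is smooth, and it is linear near $0$. In the closed loop, the first $d$ modes are close to $X(\Pi_dy^0)$ in $\YY$. The $d+3$ auxiliary modes are small in $\YY$, by Step 2 and the factors $\lambda_{j+i}$. The remaining modes solve the heat equation, so their norm in $\YY$ is at most $C\|y^0-\Pi_dy^0\|_{H^1}$.

Thus the closed-loop trajectory is close to $Y(y^0)$ in $\YY$, and $K$ has loss less than $\Gamma(\Psi)+\varepsilon$. Near $0$ the closed loop is linear and exponentially stable in $H_0^1$.

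4. The space $H_0^1$ is an algebra, and $\|y-\Pi_ny\|_{L^2}\le\lambda_{n+1}^{-1/2}\|y\|_{H^1}$. So on a bounded subset of $H_0^1$, for large $n$,
$$\|K(y)-\Pi_nK(\Pi_ny)\|_{L^2}\le C\lambda_{n+1}^{-1/2}\|y\|_{H^1}.$$
For fixed $n$, represent the linear part of $\Pi_nK\Pi_n$ exactly and approximate the remainder, which is $O(|y|^2)$, by \eqref{e:net}. The error is at most $C\min\{\eta,|y|^2\}\le C\sqrt\eta\,|y|$. Hence, for any $\eta'>0$, some network feedback differs from $K$ by at most $\eta'\|y\|_{H^1}$ in $L^2$, on a ball of $H^1_0$ that contains a neighborhood of all the trajectories.

The heat semigroup maps $L^2$ to $H_0^1$ with norm at most $Ct^{-1/2}$. By the singular Gronwall inequality \cite[Lemma 7.1.1]{Henry}, the perturbed trajectories and inputs converge to the unperturbed ones on every finite interval as $\eta'\to0$. By variation of constants around the stable linear closed loop, they decay exponentially once they are small, uniformly for small $\eta'$. So the costs converge uniformly on $\Psi$, and the theorem follows.
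\end{proof}

\section{Conclusion}

When the stable manifold is not a graph, it still determines what continuous controllers can do. Under $(C_1)$-$(C_2)$, their optimal worst-case loss is the min-max value $\Gamma(\Psi)$. If finite, this value is the excess action of a chain of orbits on the manifold. Networks with $n+1$ internal states approach it. Static networks approach it for fully actuated systems with low-dimensional initial sets, and for the Allen-Cahn equation on $H^2$-compact sets, but not in general.

Some questions remain. We give no bounds on the size of the networks. For static feedback on a ball of $\R^n$ we prove only the lower bound. For even $n$, the dimension $d=n/2-1$ lies between Theorems \ref{t:static} and \ref{t:chain}. For the Allen-Cahn equation we have not determined for which $\sigma$ and $\alpha$ the value $\Gamma$ is positive, and the action formula is proved here only in finite dimensions.

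\appendix

\section{Proofs of Lemmas \ref{l:smooth} and \ref{l:PS}}\label{a:lemmas}

Constants in this appendix are uniform when $|x_0|$ and $J(x_0,v)$ are bounded.

\begin{proof}[Proof of Lemma \ref{l:smooth}]
1. By $(C_1)$, $\frac d{dt}|x|^2\le C\ell$, so $\sup_t|x|^2\le|x_0|^2+CJ$. Hence a bound on $|x_0|$ and $J$ bounds $u,v$ in $L^2$ and $x$ in $H^1$. Conversely, $x\in H^1$ and $v\in\HH$ imply $J<\infty$. If a sequence in $\{J\le c\}$ converges, its trajectories are uniformly bounded and converge locally uniformly. Fatou's lemma then shows that $\{J\le c\}$ is closed.

2. Since $H^1\subset L^\infty$ and $f_0(0)=0$, the map
$$(x,x_0,v)\mapsto\big(x(0)-x_0,\ \dot x-f_0(x)-g(x)v\big)$$
is smooth from $H^1\times\R^n\times\HH$ to $\R^n\times L^2$. Its derivative in $x$ is $h\mapsto(h(0),\dot h-(A_c+E(t))h)$, where $A_c=A-BB^TP$ is Hurwitz and $|E|\le C(|x|+|v|)$. Thus $\int_s^t|E|\le C\sqrt{t-s}$. By Gronwall's inequality, the transition matrix of $A_c+E$ is bounded by $Ce^{-\beta(t-s)}$ with some $\beta>0$.

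The derivative is therefore an isomorphism. The implicit function theorem shows that $\OO$ is open and that $x(\cdot)$ is smooth on it. So is $J$, because $q$ vanishes to second order at $0$.

3. By the same exponential bound, the adjoint equation
$$-\dot p=(A_c+E)^Tp+\nabla q(x)+D\kappa_0(x)^Tu$$
has a unique solution in $H^1$, and its norm is bounded. Integration by parts gives
$$\nabla_vJ=u+g(x)^Tp=:e.$$
We have $A_c+E=Df(x)+D_x(g(x)u)+g(x)D\kappa_0(x)$, where $u$ is held fixed in the middle term. Substituting $u=-g^Tp+e$, we find that $z=(x,p)$ solves \eqref{e:ham} up to an error bounded pointwise by $C|e|$.

If $e=0$, then $z$ is an orbit on $\Lambda$ and $J=S(z(0))$. Conversely, an orbit on $\Lambda$ decays exponentially, and $v=-g^Tp-\kappa_0(x)$ is a critical point with adjoint $p$. The two constructions are inverse to each other.

4. At $(x_0,v)=(0,0)$, completing the square with the Riccati equation gives $D_v^2J=I$. At any critical point, the second variation is the integral of a quadratic form in the input variation and the state variation $h$, and the coefficient of the squared input variation is $I$. The other coefficients, and those of the linear equation for $h$, differ from their values at $(0,0)$ by exponentially decaying functions of $t$. The map from the input variation to $h$ has a kernel bounded by $Ce^{-\beta(t-s)}$. So the two Hessians differ by a Hilbert-Schmidt operator.
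\end{proof}

\begin{proof}[Proof of Lemma \ref{l:PS}]
1. By Step 3 above, the curves $z_j=(x_j,p_j)$ are bounded in $H^1$ and solve \eqref{e:ham} up to errors bounded by $C|e_j|$, where $\|e_j\|_\HH\to0$. Moreover,
\begin{equation}\label{e:Jj}
J(\xi_j,v_j)=\int_0^\infty\Big(q(x_j)+\frac12p_j^TR(x_j)p_j\Big)dt+o(1),
\end{equation}
and the integrand is at most $C|z_j|^2$.

By hyperbolicity, some quadratic form has derivative at least $2|z|^2$ along the linearization of \eqref{e:ham} at $0$. Hence there is $\rho>0$ such that, on any interval $[a,b]$ where $|z_j|\le\rho$,
\begin{equation}\label{e:neck}
\int_a^b|z_j|^2\le C\big(|z_j(a)|^2+|z_j(b)|^2+\|e_j\|_\HH^2\big).
\end{equation}
Here $b=\infty$ is allowed, with $z_j(\infty)=0$.

2. We pass to subsequences freely. The curves $z_j$ converge locally uniformly to a solution $z^0\in H^1(0,\infty)$ of \eqref{e:ham}, so $z^0(0)=(\xi,p)\in\Lambda$. Put $t_j^0=0$.

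Suppose that $t_j^0,\dots,t_j^{i-1}$ are chosen, and that there are times $t_j^i$ with $|z_j(t_j^i)|\ge\rho$ whose distance from all of these tends to infinity. Then $z_j(t_j^i+\cdot)$ converges locally uniformly to a solution $z^i\in H^1(\R)$ with $|z^i(0)|\ge\rho$. This is a homoclinic orbit, and its $L^2$ norm is bounded below independently of $i$. Since $z_j$ is bounded in $L^2$, the selection stops after finitely many steps, say $r$. There is then $T_0$ such that $|z_j|<\rho$ at all times farther than $T_0$ from $t_j^0,\dots,t_j^r$.

3. For $T>T_0$ let $\Omega_{j,T}$ be the set of times farther than $T$ from these points. By \eqref{e:neck},
$$\limsup_{j\to\infty}\int_{\Omega_{j,T}}|z_j|^2\le C|z^0(T)|^2+C\sum_{i=1}^r\big(|z^i(-T)|^2+|z^i(T)|^2\big),$$
which tends to $0$ as $T\to\infty$. Together with \eqref{e:Jj} and local uniform convergence, this gives the stated limit. If $r=0$, then $z_j\to z^0$ in $L^2$, and $v_j=e_j-g(x_j)^Tp_j-\kappa_0(x_j)$ converges in $\HH$.
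\end{proof}

\section{Proof of equality in Theorem \ref{t:pass}}\label{a:pass}

We use two published results.

(A) Let $I$ be a smooth function, bounded below, on an open subset of a Hilbert space. Suppose that its sublevel sets are complete, that it satisfies the Palais-Smale condition, and that its Hessians at critical points are Fredholm. Given a level, an arbitrarily $C^2$-small perturbation supported near the critical set makes all critical points below that level nondegenerate and keeps the Palais-Smale condition there \cite{MP}. Up to homotopy, the regular sublevel sets of the perturbed function are then built by attaching one $k$-cell for each critical point of index $k$ \cite{Palais}.

(B) A set-valued map from a finite-dimensional compact metric space to a Hilbert space, with open graph and nonempty contractible values, has a continuous selection \cite{Usp}.

\begin{proof}
Let $c>\sup_\Psi b$. For $x\in\Psi$, let $O_x$ be the path component of $\{J(x,\cdot)<V(x)+c\}$ that contains $\MM(x)$. We verify the hypotheses of (B).

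1. The graph of $x\mapsto O_x$ is open in $\Psi\times\HH$. Let $v\in O_x$. Cover $\MM(x)$ by finitely many small balls and join their centers to $v$ by paths in $O_x$. The balls and a thin neighborhood of the paths form a connected open set. For $x'$ near $x$, this set lies in $\{J(x',\cdot)<V(x')+c\}$ by continuity, and it contains $\MM(x')$ by Corollary \ref{c:min}. So it lies in $O_{x'}$.

2. Consider a continuous map of a sphere $S^k$, $k\ge1$, into $O_x$. The corresponding trajectories lie in a ball, which carries a plan $w$ by (i). Formula \eqref{e:switch}, with $s\in[0,\infty]$, contracts the sphere to the point $w(x)$ within $\{J(x,\cdot)<\infty\}$. This homotopy has compact image, so it stays below some level $c_1>V(x)+c$.

3. By (ii) and Lemmas \ref{l:smooth} and \ref{l:PS}, result (A) applies to $I=J(x,\cdot)$. Let $\tilde I$ be a small perturbation whose critical points below $c_1+2$ are nondegenerate. By (iii) and the compactness of the critical set below any level, they all have index $0$ or $1$.

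If the perturbation is small enough, there are regular values $a<a'<c_1+2$ such that $\{\tilde I\le a\}$ contains the sphere and lies in $\{I<V(x)+c\}$, while $\{\tilde I\le a'\}$ contains the contraction. The set $\{\tilde I\le a\}$ has the homotopy type of a graph, so the sphere is null-homotopic in it if $k\ge2$. The set $\{\tilde I\le a'\}$ arises from it by attaching $0$-cells and $1$-cells. The inclusion is therefore injective on fundamental groups, which settles $k=1$.

Thus all homotopy groups of $O_x$ vanish. An open subset of a Hilbert space has the homotopy type of a CW complex, so $O_x$ is contractible.

4. By (B) there is a continuous $w$ with $w(x)\in O_x$. By Step 1 we can make it constant near $0$. Join $w(0)$ to $0\in\MM(0)$ by a path in $O_0$. This path lies in $O_x$ for all small $x\in\Psi$. Running along it as $|x|$ decreases to $0$, we arrange that $w(0)=0$. The result is a plan with loss less than $c$. Hence $\Gamma(\Psi)\le\sup_\Psi b$.
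\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} A. Ambrosetti and P. H. Rabinowitz, Dual variational methods in critical point theory and applications, \emph{J. Funct. Anal.} 14 (1973), 349--381.

\bibitem{AB} F. Ancona and A. Bressan, Nearly time optimal stabilizing patchy feedbacks, arXiv:math/0512531.

\bibitem{Chen} G. Chen, Deep neural network approximations for the stable manifolds of the Hamilton-Jacobi-Bellman equations, arXiv:2007.15350.

\bibitem{CFHS} S. N. Cohen, F. de Feo, J. Hebner and J. Sirignano, Deep Hilbert--Galerkin methods for infinite-dimensional PDEs and optimal control, arXiv:2603.19463.

\bibitem{Coron} J.-M. Coron, On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law, \emph{SIAM J. Control Optim.} 33 (1995), 804--833.

\bibitem{CES} V. Coti Zelati, I. Ekeland and E. S\'er\'e, A variational approach to homoclinic orbits in Hamiltonian systems, \emph{Math. Ann.} 288 (1990), 133--160.

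\bibitem{DDT} E. Dupont, A. Doucet and Y. W. Teh, Augmented neural ODEs, \emph{Advances in Neural Information Processing Systems} 32 (2019).

\bibitem{Farber} M. Farber, Topological complexity of motion planning, \emph{Discrete Comput. Geom.} 29 (2003), 211--221.

\bibitem{HY} H. Han and H. Yang, On the nonsmooth geometry and neural approximation of the optimal value function of infinite-horizon pendulum swing-up, arXiv:2312.17467.

\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{Hirsch} M. W. Hirsch, \emph{Differential Topology}, Springer, 1976.

\bibitem{HS} T. Horibe and N. Sakamoto, Optimal swing up and stabilization control for inverted pendulum via stable manifold method, \emph{IEEE Trans. Control Syst. Technol.} 26 (2018), 708--715.

\bibitem{JP} M. Jones and M. Peet, Bounding the error of value functions in Sobolev norm yields bounds on suboptimality of controller performance, arXiv:2502.15421.

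\bibitem{KV} K. Kunisch and D. V\'asquez-Varas, Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions, arXiv:2312.11981.

\bibitem{KV2} K. Kunisch and D. V\'asquez-Varas, Structure preserving approximation of semiconcave functions, arXiv:2602.07770.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \emph{Neural Networks} 6 (1993), 861--867.

\bibitem{MP} A. Marino and G. Prodi, Metodi perturbativi nella teoria di Morse, \emph{Boll. Un. Mat. Ital.} (4) 11 (1975), suppl., 1--32.

\bibitem{OH} H. M. Osinga and J. Hauser, The geometry of the solution set of nonlinear optimal control problems, \emph{J. Dynam. Differential Equations} 18 (2006), 881--900.

\bibitem{Palais} R. S. Palais, Morse theory on Hilbert manifolds, \emph{Topology} 2 (1963), 299--340.

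\bibitem{RM} D. Recio-Mitter, Geodesic complexity of motion planning, \emph{J. Appl. Comput. Topol.} 5 (2021), 141--178.

\bibitem{SvdS} N. Sakamoto and A. J. van der Schaft, Analytical approximation methods for the stabilizing solution of the Hamilton-Jacobi equation, \emph{IEEE Trans. Automat. Control} 53 (2008), 2335--2350.

\bibitem{Usp} V. V. Uspenskij, A selection theorem for $C$-spaces, \emph{Topology Appl.} 85 (1998), 351--374.

\bibitem{vdS} A. J. van der Schaft, On a state space approach to nonlinear $H_\infty$ control, \emph{Systems Control Lett.} 16 (1991), 1--8.

\end{thebibliography}

\end{document}
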